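\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\SR}{\mathrm{SREPT}}

\title{\bf A Short Proof that SREPT Maximizes Throughput\\ in Queues with Customer Abandonments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Wu, Ayhan and Down. The theorem concerns a single-server queue with Poisson arrivals, exponential patience times, and Erlang or hyperexponential service times with observable phases. It says that the Shortest Remaining Expected Processing Time (SREPT) policy maximizes the long-run average throughput for every abandonment rate. We derive the Erlang case from one martingale and one coupling, and the hyperexponential case from a finite backward induction. Neither argument needs an average-reward optimality equation or a bias function.
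\end{abstract}

\section{Introduction}

Callers hang up, patients leave waiting rooms, and stored goods spoil. In such systems the order of service determines how many customers are eventually served, and an exactly optimal order is known only in a few models.

Without abandonments, single-server scheduling results often have short pathwise proofs. Schrage \cite{Schrage} established the optimality of serving the shortest remaining processing time by an interchange argument. When service times are unknown, Hirayama and Kijima \cite{HK} and Righter et al.\ \cite{RSY} proved optimality properties of First Come First Served under aging assumptions that the Erlang distribution satisfies.

With abandonments, much of the literature treats limits or relaxations. Atar et al.\ \cite{AGS} and Dong and Ibrahim \cite{DI} study many-server limits, and Aalto \cite{Aalto} uses the Whittle index approach. For exponential service times, Down et al.\ \cite{DKL} gave conditions under which a priority rule is exactly optimal with two customer classes. Bhulai et al.\ \cite{BBS} did so for any number of classes, using smoothed rate truncation to handle the unbounded transition rates.

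The closest work is that of Wu, Ayhan and Down \cite{WAD}, whose theorem we reprove. In their model, customers arrive at a single server in a Poisson stream of rate $\lambda>0$, and the waiting room is unlimited. Every customer present, whether waiting or in service, abandons at rate $\theta>0$. Service times are Erlang or hyperexponential, and the scheduler sees the phase of each customer. The theorem states that SREPT maximizes the long-run average throughput among all non-anticipating preemptive policies. For Erlang service, the proof in \cite{WAD} checks the optimality equation on the states that are recurrent under SREPT. It does so by applying a maximum principle to four infinite linear systems for first and second differences of the bias function, three of them shifted by explicit correction terms. For hyperexponential service, it appeals to the main theorem of \cite{BBS}.

Our proof of the Erlang case compares an arbitrary policy with SREPT directly. A competing policy may complete more service phases than SREPT does. Under a suitable coupling, however, the surplus is at most the initial workload plus the number of phases it wastes on customers who later abandon while waiting. A martingale shows that the phases not wasted in this way are turned into service completions no more efficiently than under SREPT. The comparison is in the pathwise tradition of \cite{Schrage,RSY}, although it interchanges no services. For the hyperexponential case, which is a special case of the result of \cite{BBS}, we use the standard tools of uniformization \cite{Lippman} and event-by-event propagation of value function inequalities \cite{Koole,DKL,BBS}. Conditioning on the arrivals makes that problem finite, so no truncation is needed. No result of the papers cited above is used in the proofs.

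\section{Systems with Erlang Service Times}\label{S:Erlang}

In this section, a service consists of $K$ exponential phases, each of rate $\mu>0$.

\subsection{Problem Formulation}\label{S:form}

A state is a vector $s=(x_1,\dots,x_K)$, where $x_i$ counts the customers with $i$ phases left, and we write $|s|=\sum_i x_i$. At each time, a policy $\pi$ serves one customer or idles. Its choice may depend on the entire past and may be randomized. A preempted customer keeps the phases it has completed. All customers present other than the one in service are called \emph{waiting}. Let $D(T)$ be the number of service completions in $[0,T]$. The long-run average throughput from state $s$ is
\[
g(s,\pi)=\liminf_{T\to\infty}\frac1T\,\E_s^\pi[D(T)].
\]

SREPT serves a customer with the fewest phases left, and idles only when the system is empty. Once a customer has completed a phase, no new arrival can displace it. Hence
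\begin{equation}\label{fresh}
\text{under SREPT started empty, no waiting customer has completed a phase.}
\end{equation}

We construct the system from the arrival process and the following independent Poisson clocks.
\begin{itemize}
\item The \emph{service clock} has rate $\mu$. When it rings, the customer in service, if any, completes a phase.
\item For each $i\ge1$, \emph{abandonment clock} $i$ has rate $\theta$. The customers stand in a line, with the waiting customers first (in order of arrival) and \emph{the customer in service, if any, last}. When clock $i$ rings, the $i$th customer in line, if any, abandons.
\end{itemize}
The line is fixed before each ring, so every customer abandons at rate $\theta$ and the system has the required law under every policy. We ignore an abandonment clock as long as its index exceeds the number of customers who have entered, which leaves finitely many rings in each bounded interval. Policies that randomize continuously in time are also covered: draw the action just before each ring, without knowing which clock will ring.

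For a given policy and initial state, define
\begin{align*}
P(t)&=\text{the number of phases completed during $[0,t]$},\\
W(t)&=\text{the total number of phases left among the customers present at time $t$},\\
R(t)&=\text{the total number of completed phases of the customers}\\
&\qquad\text{who abandoned while waiting during $[0,t]$}.
\end{align*}
A customer who initially has $i$ phases left is regarded as having completed $K-i$ phases. These count towards $R$ if it abandons while waiting, but they do not count towards $P$.

\subsection{Optimality of the SREPT Policy}

We first relate completed phases to completed services. Define
\begin{equation}\label{v}
v_0=0,\qquad v_{k+1}=1+\Big(1+\frac{\theta}{\mu}\Big)v_k\quad(0\le k<K).
\end{equation}
Since $v_{k+1}-v_k\ge1$, we have
\begin{equation}\label{vb}
k\le v_k\le v_K-(K-k)\qquad(0\le k\le K).
\end{equation}
Give a customer who has completed $k$ phases the \emph{credit} $v_k$. A customer who abandons \emph{while in service} forfeits its credit. A customer who finishes service, or who abandons while waiting, keeps its credit forever. Let $C(t)$ be the total credit at time $t$ of all customers, present and departed.

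\begin{lemma}\label{L:credit}
For every policy, initial state and $T\geq 0$, we have $\E[C(T)]=C(0)+\E[P(T)]$.
\end{lemma}

\begin{proof}
New arrivals have credit $0$, so $C-P$ changes only when the customer in service completes a phase or abandons. Suppose that this customer has completed $k$ phases. Then $C-P$ jumps by $v_{k+1}-v_k-1$ at rate $\mu$ and by $-v_k$ at rate $\theta$. By \eqref{v}, its drift is
\[
\mu(v_{k+1}-v_k-1)-\theta v_k=0.
\]
The sizes and rates of these jumps are bounded, so $C-P$ is a martingale.
\end{proof}

Next, we run two systems with the same arrivals and the same clocks. The first uses an arbitrary policy $\pi$ and starts from an arbitrary state $s$. The second uses SREPT and starts empty. We mark the quantities of the second system with a star.

\begin{lemma}\label{L:couple}
Almost surely, $P(T)-R(T)\le P^*(T)+W(0)$ for all $T\ge0$.
\end{lemma}

\begin{proof}
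Let
\[
Z=P-P^*-R+(W-W^*)^+ .
\]
Since $Z(0)=W(0)$, it suffices to show that no event increases $Z$.

\emph{Arrival.} Both $W$ and $W^*$ increase by $K$, so $Z$ is unchanged.

\emph{Service clock.} If both servers are busy, or both are idle, then $Z$ is unchanged. If only the SREPT server is busy, then $P^*$ increases by $1$ and $(W-W^*)^+$ increases by at most $1$. If only the $\pi$ server is busy, then $W^*=0<W$ before the ring, because SREPT idles only when empty. Thus $P$ increases by $1$ and $(W-W^*)^+$ decreases by $1$.

\emph{Abandonment clock $i$.} Here $P$ and $P^*$ are unchanged and $R$ does not decrease. There are three cases.
\begin{itemize}
\item[(i)] The SREPT line has fewer than $i$ customers. Then $W^*$ is unchanged and $W$ does not increase.
\item[(ii)] The $i$th customer in the $\pi$ line is waiting and has completed $k$ phases. Then $W$ decreases by $K-k$ and $W^*$ decreases by at most $K$. So $(W-W^*)^+$ increases by at most $k$, while $R$ increases by $k$.
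\item[(iii)] Neither (i) nor (ii) holds. The $\pi$ line then either has fewer than $i$ customers, or has exactly $i$ and loses the last one. Either way, at most $i-1$ customers remain in it. The SREPT line has at least $i$ customers, so its first $i-1$ are waiting. They all stay, and by \eqref{fresh} each has $K$ phases left. After the ring, therefore,
\[
W\le (i-1)K\le W^*,
\]
and $(W-W^*)^+=0$.
\end{itemize}
In none of these cases does $Z$ increase.
\end{proof}

The two lemmas now give the optimality of SREPT.

\begin{theorem}\label{T:Erlang}
Suppose that service times are Erlang. For every policy $\pi$, initial state $s$ and $T\ge0$,
\begin{equation}\label{finite}
\E_s^\pi[D(T)]\le \E_0^{\SR}[D(T)]+|s|+1,
\end{equation}
where $0$ is the empty state. Moreover, $g(s,\pi)\le g(s,\SR)$, so SREPT maximizes the long-run average throughput from every initial state.
\end{theorem}

\begin{proof}
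Each customer who finishes service has credit $v_K$. Together with \eqref{vb} and \eqref{fresh}, this gives
\[
v_KD(T)+R(T)\le C(T),\qquad C(0)+W(0)\le v_K|s|,\qquad C^*(T)\le v_K\big(D^*(T)+1\big).
\]
For the last inequality, note that by \eqref{fresh} only the finished customers and the customer in service can have positive credit. Therefore
\begin{align*}
v_K\,\E[D(T)]&\le \E[C(T)-R(T)]\\
&=C(0)+\E[P(T)-R(T)]&&\text{(Lemma \ref{L:credit})}\\
&\le C(0)+W(0)+\E[P^*(T)]&&\text{(Lemma \ref{L:couple})}\\
&=C(0)+W(0)+\E[C^*(T)]&&\text{(Lemma \ref{L:credit}, as $C^*(0)=0$)}\\
&\le v_K\big(|s|+\E[D^*(T)]+1\big).
\end{align*}
Dividing by $v_K$ proves \eqref{finite}.

It remains to start SREPT from $s$ instead of $0$. Let $\tau$ be the first time at which that system is empty. Its number of customers is stochastically dominated by an $M/M/\infty$ queue with rates $\lambda$ and $\theta$, so $\E[\tau]<\infty$. The function $d(t)=\E_0^{\SR}[D(t)]$ grows at rate at most $\mu$. By the strong Markov property,
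\[
\E_s^{\SR}[D(T)]\ge \E\big[d\big((T-\tau)^+\big)\big]\ge d(T)-\mu\E[\tau].
\]
With \eqref{finite}, this shows that $\E_s^\pi[D(T)]-\E_s^{\SR}[D(T)]$ is bounded above uniformly in $T$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\section{Systems with Hyperexponential Service Times}\label{S:hyper}

Now each arriving customer independently has service rate $\mu_k$ with probability $p_k$, where $\mu_1\ge\dots\ge\mu_K>0$, and the scheduler observes this rate. The state records how many customers of each rate are present. Policies and throughput are defined as in Section \ref{S:form}. SREPT serves a customer with the largest rate.

Fix an initial state and a horizon $T$, and condition on the arrival times and service rates of the customers who arrive in $[0,T]$. Let $n$ be the total number of customers, including the initial ones. We may assume $n\ge1$. Label them $1,\dots,n$ in nonincreasing order of service rate, and let $r_i\mu_1$ be the rate of customer $i$, so that $1\ge r_1\ge\dots\ge r_n>0$. Customers with equal rates are interchangeable, so we may assume that SREPT serves the smallest label present.

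We generate departures with two independent Poisson clocks. When the \emph{service clock}, of rate $\mu_1$, rings while customer $i$ is in service, that customer finishes with probability $r_i$. When the \emph{abandonment clock}, of rate $n\theta$, rings, a label is drawn uniformly from $\{1,\dots,n\}$, and that customer leaves if present. Condition also on the ring times of both clocks. What remains is a fixed finite sequence of events (arrivals and rings), numbered $1,\dots,M$, whose random outcomes are generated by independent draws.

For $0\le m\le M$, let $S$ be any set of customers who have entered by event $m$. Let $f_m(S)$ be the expected number of completions under SREPT in events $m+1,\dots,M$, when $S$ is the set present after event $m$. We write $S-i$ for $S\setminus\{i\}$ and $S+i$ for $S\cup\{i\}$. For $f=f_m$ and $i\in S$, define
\[
h_i(S)=1+f(S-i)-f(S),
\]
which is the gain from finishing customer $i$ at once.

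\begin{lemma}\label{L:hyper}
For every $m$, every such $S$, and all $i,j\in S$,
\[
\text{\rm(a)}\ \ 0\le h_i(S)\le1,\qquad\qquad
\text{\rm(b)}\ \ r_ih_i(S)\ge r_jh_j(S)\ \text{ if } i<j.
\]
\end{lemma}

\begin{proof}
We use backward induction on $m$. For $m=M$ we have $f=0$ and $h_i(S)=1$, so (a) and (b) hold. Suppose that they hold for $f=f_m$, and let $h'$ be the gain associated with $f'=f_{m-1}$. We distinguish the three types of event $m$.

\emph{Arrival of customer $l$.} Here $f'(S)=f(S+l)$, so $h'_i(S)=h_i(S+l)$, and both properties are inherited.

\emph{Abandonment clock.} Here $f'(S)=\frac1n\sum_{l=1}^n f(S-l)$, so
\[
n\,h'_i(S)=1+\sum_{l\ne i}h_i(S-l).
\]
This gives (a). In (b), the terms with $l\notin\{i,j\}$ are ordered by the induction hypothesis. It remains to show that
\begin{equation}\label{pair}
r_i\big(1+h_i(S-j)\big)\ge r_j\big(1+h_j(S-i)\big).
\end{equation}
The number
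\[
c=1+h_i(S-j)-h_i(S)=1+f(S)-f(S-i)-f(S-j)+f(S-i-j)
\]
is symmetric in $i$ and $j$, and is nonnegative by (a). So \eqref{pair} reads $r_i(c+h_i(S))\ge r_j(c+h_j(S))$, which follows from $r_i\ge r_j$ and (b).

\emph{Service clock.} Put $G(\emptyset)=0$, and for nonempty $S$ put $G(S)=r_kh_k(S)$ with $k=\min S$. Then $f'=f+G$, which yields
\begin{align*}
h'_k(S)&=(1-r_k)h_k(S)+G(S-k),\\
h'_j(S)&=(1-r_k)h_j(S)+r_kh_j(S-k)\qquad(j\in S-k).
\end{align*}
Since $0\le G(S-k)\le r_k$, we obtain (a). The second formula gives (b) when $i\ne k$. When $i=k$, the induction hypothesis gives $r_kh_k(S)\ge r_jh_j(S)$ and $G(S-k)\ge r_jh_j(S-k)$, and hence
\[
r_kh'_k(S)\ge(1-r_k)r_jh_j(S)+r_kr_jh_j(S-k)=r_jh'_j(S).\qedhere
\]
\end{proof}

\begin{theorem}\label{T:hyper}
Suppose that service times are hyperexponential. For every policy $\pi$, initial state $s$ and $T\ge0$, we have $\E_s^\pi[D(T)]\le\E_s^{\SR}[D(T)]$. In particular, SREPT maximizes the long-run average throughput from every initial state.
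\end{theorem}

\begin{proof}
Work under the conditioning above. Under $\pi$, let $S_m$ be the set of customers present after event $m$, and let $D_m$ be the number of completions up to and including that event. We claim that $D_m+f_m(S_m)$ is a supermartingale. At an arrival or a ring of the abandonment clock, the policy has no influence, and the expected increment is zero. At a ring of the service clock, with $S=S_{m-1}$, the expected increment is $r_jh_j(S)-G(S)$ if $\pi$ serves customer $j$, and $-G(S)$ if it idles. Both are nonpositive by Lemma \ref{L:hyper}, which proves the claim.

As $f_M=0$, the conditional mean of $D(T)=D_M$ under $\pi$ is at most $f_0(S_0)$. This is its conditional mean under SREPT. The law of the variables we conditioned on does not depend on the policy, so taking expectations completes the proof.
\end{proof}

\section{Concluding Remarks}

Theorems \ref{T:Erlang} and \ref{T:hyper} together give the result of \cite{WAD}, for every abandonment rate and initial state, and against all non-anticipating preemptive policies, including those that idle, randomize or use the history. The proofs also give finite-horizon information. With Erlang service and an empty start, no policy beats SREPT by more than one expected completion over any horizon. With hyperexponential service, no policy beats it at all.

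The Poisson assumption was used only in the last step of Theorem \ref{T:Erlang}, to change the initial state. Thus \eqref{finite} and Theorem \ref{T:hyper} hold for every arrival process that is independent of the service and patience times and has finitely many arrivals in bounded intervals. The question raised in \cite{WAD} about more general service time distributions is not addressed here.

\begin{thebibliography}{99}

\bibitem{Aalto} S. Aalto. Whittle index approach to multiserver scheduling with impatient customers and DHR service times. \emph{Queueing Systems} 107 (2024), 1--30.

\bibitem{AGS} R. Atar, C. Giat and N. Shimkin. The $c\mu/\theta$ rule for many-server queues with abandonment. \emph{Operations Research} 58 (2010), 1427--1439.

\bibitem{BBS} S. Bhulai, H. Blok and F. M. Spieksma. $K$ competing queues with customer abandonment: optimality of a generalised $c\mu$-rule by the smoothed rate truncation method. \emph{Annals of Operations Research} 317 (2022), 387--416.

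\bibitem{DI} J. Dong and R. Ibrahim. On the SRPT scheduling discipline in many-server queues with impatient customers. arXiv:2102.05789, 2021.

\bibitem{DKL} D. G. Down, G. Koole and M. E. Lewis. Dynamic control of a single-server system with abandonments. \emph{Queueing Systems} 67 (2011), 63--90.

\bibitem{HK} T. Hirayama and M. Kijima. An extremal property of FIFO discipline in $G/IFR/1$ queues. \emph{Advances in Applied Probability} 21 (1989), 481--484.

\bibitem{Koole} G. Koole. Monotonicity in Markov reward and decision chains: theory and applications. \emph{Foundations and Trends in Stochastic Systems} 1 (2006), 1--76.

\bibitem{Lippman} S. A. Lippman. Applying a new device in the optimization of exponential queuing systems. \emph{Operations Research} 23 (1975), 687--710.

\bibitem{RSY} R. Righter, J. G. Shanthikumar and G. Yamazaki. On extremal service disciplines in single-stage queueing systems. \emph{Journal of Applied Probability} 27 (1990), 409--416.

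\bibitem{Schrage} L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. \emph{Operations Research} 16 (1968), 687--690.

\bibitem{WAD} R. Wu, H. Ayhan and D. G. Down. Maximizing throughput in an $M/G/1$ queue with customer abandonments. arXiv preprint, June 2026.

\end{thebibliography}
\end{document}
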